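# Limits of Peeling: Ancestral Discovery in Confounded Logistic Models with Weakly Dependent Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Peeling algorithms recover the ancestral relationships among $p$ variables from their regressions on instruments. We ask how far their guarantees extend in logistic structural equation models with unmeasured confounders. In our setting, each variable has a known valid binary instrument, at most twelve regressors, and at most $K$ ancestors. Invalid instruments are also allowed. Nonzero coefficients have magnitudes in $[1,L]$, and the confounders are bounded and independent of the instruments but otherwise arbitrary. The mass function of the instruments is within a factor $1\pm\varepsilon$ of uniform.

If this mass function is known, the minimax sample size is of order $\log p$. If it is unknown and $L\ge C_0\log(1/\varepsilon)$, deciding a single ancestral relationship takes at least a constant times $K$ observations, even when every other coefficient is given. In that regime the minimax sample size is of order $K+\log p$ when sparse candidate regressor lists are supplied, and at most of order $K\log p$ otherwise. The same decision requires exponentially many statistical queries in $K/\log K$, and for $K=p-1$ it is at least as hard as learning parity with noise. The proofs rest on a construction in which confounders make a sparse, fully observed logistic network evaluate a Boolean circuit without revealing any value that it computes.

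## 1 Introduction

Instrumental variables allow causal discovery when unmeasured confounders are present. In genetics, variants serve as instruments for gene expressions and disease status. The number of variables is often comparable to the sample size, and the instruments are rarely exactly independent. It is therefore important to know whether a sparse causal network can be learned from a sample that grows only logarithmically with its size, when the instruments are slightly dependent. This article shows that for binary outcomes it cannot, in general.

Li, Shen and Pan (2023) introduced peeling for linear models, and Chen et al. (2024) extended it to hidden confounding. Zou, Li and Lin (2025) allowed nonlinear instrument effects in a partially linear model, assuming mutually independent instruments. Wang, Shen and Pan (2023), hereafter WSP, treated generalized linear models. Their first stage replaces the intractable regression of an outcome on the instruments with a working generalized linear model, called the fidelity model. This stage specifies no distribution for the confounders, permits correlated instruments, and runs in polynomial time. Its guarantee involves the dimension through a logarithm. However, the conditions of that guarantee concern the working model, whose support can be wrong when instruments are dependent (Appendix A.1). One might hope that a better working model, or a likelihood using all outcomes jointly, would give such a guarantee from conditions on the structural equations alone.

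Earlier impossibility results do not settle this question. Robins and Ritov (1997) showed that an ancillary design distribution can be indispensable when the outcome regression is unrestricted. Shah and Peters (2020) and Canonne et al. (2018) proved lower bounds for unrestricted conditional independence testing. Here every equation is logistic with a bounded number of regressors, all of which are observed. Bogdanov, Mossel and Vadhan (2008) and Bresler, Koehler and Moitra (2019) proved hardness for undirected graphical models by letting hidden nodes encode complicated functions of the observed ones. Here the confounders are independent of the instruments, so any function of the instruments must be computed by observed variables.

We show that the observed variables can carry out such a computation without disclosing it. For the model class of Section 2, our contributions are as follows.

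1. We construct a block of at most nine confounded logistic equations that evaluates an arbitrary noisy gate in masked form. Its observed distribution does not depend on the gate and is independent of whether the gate erred (Proposition 2).
2. When $L\ge C_0\log(1/\varepsilon)$, we prove that one ancestral relationship requires a sample size linear in the number of ancestors $K$. Only $2\log_2K+1$ instruments need to be dependent (Theorem 1).
3. We give upper bounds that match up to a constant when candidate regressors are supplied, and up to a factor $\log p$ otherwise. We also show that the condition on $L$ has the correct order in $\varepsilon$ (Theorem 2).
4. Under the same condition on $L$, we prove an unconditional statistical query lower bound and give a reduction from learning parity with noise (Theorem 3).

Several ingredients are borrowed. Masking wire values comes from garbled circuits (Yao, 1986) and one-time truth tables (Ishai et al., 2013). Error control by bundles and majority votes is due to von Neumann (1956); see also Pippenger (1985) and Makur, Mossel and Polyanskiy (2020). Perturbing a design and a regression by the same random signs follows Robins and Ritov (1997) and Robins et al. (2009). The new step is to make the masking exact with logistic equations, whose responses are strictly monotone and whose errors are ordinarily visible in the data.

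Section 2 defines the model. Section 3 develops the construction, Section 4 states the main results, and Section 5 discusses their scope. The Appendix contains examples and proofs.

## 2 Logistic Structural Equation Models

### 2.1 Graphs, Confounders, and Instruments

Let $\mathbf Y\in\{\pm1\}^p$ be the primary variables, $\mathbf X\in\{\pm1\}^q$ the instruments with $q=2p$, and $\mathbf h\in\mathbb R^p$ the unmeasured confounders. With $\sigma(t)=1/(1+e^{-t})$, the model is
$$
\mathbb P(Y_j=1\mid \mathbf Y_{\mathrm{pa}(j)},\mathbf X,\mathbf h)=\sigma\Big(\sum_k u_{kj}Y_k+\sum_l w_{lj}X_l+h_j\Big),\qquad j=1,\dots,p, \tag{1}
$$
where $\mathbf U=(u_{kj})$ defines a directed acyclic graph and $\mathbf W=(w_{lj})$. Equivalently, $Y_j$ is the sign of the argument of $\sigma$ plus an independent standard logistic error $e_j$. This is the logistic case of the WSP model, since recoding to $\{0,1\}$ only rescales coefficients and shifts $\mathbf h$.

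The target is the super-graph $\mathcal S=\{(k,j):k\in\mathrm{an}(j)\}$, where $\mathrm{an}(j)$ is the set of ancestors of $Y_j$. The data are $n$ independent copies of $(\mathbf X,\mathbf Y)$.

**Assumption 1.** Let $1\le K\le p-1$, $L\ge1$ and $0<\varepsilon\le1/4$.

- (A) (Valid instruments) For each $j\le p$, $X_j$ enters the equation of $Y_j$ and no other. The instruments $X_{p+1},\dots,X_q$ may enter any number of equations.
- (B) (Sparsity and signal) Each equation has at most twelve nonzero coefficients, with magnitudes in $[1,L]$, and $|\mathrm{an}(j)|\le K$.
- (C) (Confounders) $\mathbf h$ is independent of $\mathbf X$, and $\max_j|h_j|\le L$.
- (D) (Weak dependence) The mass function $\pi$ of $\mathbf X$ satisfies $|2^q\pi(\mathbf x)-1|\le\varepsilon$ for all $\mathbf x$.

Write $\mathcal M(p,K,L,\varepsilon)$ for this class. Condition (D) places the eigenvalues of $\mathbb E\mathbf X\mathbf X^\top$ in $[1-\varepsilon,1+\varepsilon]$, so collinearity plays no role below. Adding the local faithfulness condition of WSP does not change any worst-case error probability (Appendix A.2).

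### 2.2 Identifiability

Let $m_j(\mathbf x)=\mathbb E(Y_j\mid\mathbf X=\mathbf x)$. Let $\Delta_{kj}(\mathbf x)$ be half the change in $m_j(\mathbf x)$ when $x_k$ is moved from $-1$ to $+1$. Put $b=e^{-26L}/4$.

**Proposition 1 (Separation).** Under Assumption 1, let $k,j\le p$ be distinct. If $k\notin\mathrm{an}(j)$, then $\Delta_{kj}\equiv0$. If the edge $Y_k\to Y_j$ is present and is the only directed path from $Y_k$ to $Y_j$, then $\operatorname{sign}(w_{kk}u_{kj})\Delta_{kj}(\mathbf x)\ge b$ for all $\mathbf x$.

The edges in the second statement have transitive closure $\mathcal S$. Hence $\mathcal S$ is identifiable, with a margin that does not depend on $p$ or $K$.

## 3 Construction

We seek a model in which both $Y_B$ and the valid instrument $X_A$ of another variable are correlated with a complicated function $g$ of other instruments. To an analyst who cannot learn $g$, this should look exactly like an edge $Y_A\to Y_B$. The difficulty is that the observed ancestors of $Y_B$ must compute $g$ without helping the analyst to learn it.

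### 3.1 Masked Gates

Fix $\kappa=47/48$.

**Proposition 2 (Masked gate).** There is an absolute constant $L_0$ such that, for each $d\in\{1,2,3\}$, there are a block of $2^d+1$ equations of the form (1) and a probability kernel $Q_d$ with rational entries, with the following properties.

(a) The block reads $d$ external binary variables $\mathbf z$. Each equation has its own valid instrument and at most twelve regressors. The coefficients are fixed and have magnitudes in $[1,L_0]$.

(b) Let $\mathbf O$ be the variables of the block, $F$ the last of them, and $\mathbf x'$ their own instruments. For every table $T:\{\pm1\}^d\to\{\pm1\}$, there is a joint distribution of the block's confounders, bounded by $L_0$, and a random map $\rho:\{\pm1\}\to\{\pm1\}$ such that, for all $\mathbf z,\mathbf x',\mathbf o$ and $\delta=\pm1$,
$$
\mathbb P(\mathbf O=\mathbf o,\ \rho(F)=\delta\mid\mathbf z,\mathbf x')=Q_d(\mathbf o\mid\mathbf z,\mathbf x')\,\frac{1+\kappa\delta T(\mathbf z)}2 . \tag{2}
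$$

We call $\rho$ the decoder. It is drawn together with the confounders, without reference to $\mathbf z$ or $\mathbf x'$. By (2), the decoded output equals $T(\mathbf z)$ with probability $95/96$ given any observed pattern. This includes patterns in which a variable has visibly contradicted its parents.

Consider now a Boolean circuit with input $\boldsymbol\xi=(X_{p+1},\dots,X_{p+m})$, whose gates have one to three inputs. Its *noisy version* flips the output of each gate independently with probability $1/96$. Replace each gate with a block that reads the relevant instruments and the variables $F$ of earlier blocks.

**Proposition 3 (Hidden computation).** For any choice of gate functions, the confounders and decoders $\rho_i$ can be drawn independently of $\mathbf X$ so that, given $\mathbf X$:

(a) the block variables have distribution $\prod_iQ_{d_i}(\mathbf o_i\mid\mathbf z_i,\mathbf x_i')$, which does not depend on the gate functions;

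(b) the decoded values $\rho_i(F_i)$ are jointly independent of all block variables, and are distributed as the gate values of the noisy circuit.

### 3.2 Reliable Computation

We need circuits whose probability of error is small and is exactly the same for every input and every function in a family.

A *signed diagram* has levels $V_0,\dots,V_m$, where $V_0$ contains one sink and $V_m$ one root. Each $v\in V_t$, $t\ge1$, has two children $v_{+1},v_{-1}\in V_{t-1}$, possibly equal, and two signs $\theta_{v,+1},\theta_{v,-1}$. The sink computes the constant $1$, and $v$ computes
$$
g_v(\boldsymbol\xi)=\theta_{v,\xi_t}\,g_{v_{\xi_t}}(\boldsymbol\xi).
$$
Let $g$ be the function computed at the root.

**Proposition 4 (Constant error).** Suppose that positive integers $\omega_1,\dots,\omega_m$ satisfy $\sum_t2e^{-\omega_t/4608}\le1/48$. There is a randomly wired circuit with $\Gamma=\sum_{t\ge1}2|V_t|\omega_t$ gates, each with one to three inputs, whose noisy output has mean $\kappa_*g(\boldsymbol\xi)$. The signs affect only the gate functions. The number $\kappa_*$ depends only on the wiring, and $\kappa_*\ge1/2$ with probability at least $3/4$.

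Call a wiring *good* if $\kappa_*\ge1/2$. We use two families of diagrams.

*Products of tables.* Let $m=2\ell$, and stack two complete binary trees, each with $2^{\ell-i}$ vertices at height $i=1,\dots,\ell$. In the lower tree, both children of a vertex of height one are the sink. In the upper tree, both are the root of the lower tree. Leave the signs at height one free and set the others to $+1$. This gives every function
$$
g(\boldsymbol\xi)=\theta_1(\xi_1,\dots,\xi_\ell)\,\theta_2(\xi_{\ell+1},\dots,\xi_{2\ell}),\qquad \theta_1,\theta_2:\{\pm1\}^\ell\to\{\pm1\}. \tag{3}
$$
Width $4608(i+6)$ at height $i$ satisfies the condition of Proposition 4 and gives $\Gamma=O(2^\ell)$.

*Parities.* Take one vertex per level, with $\theta_{v,+1}=1$ and $\theta_{v,-1}$ free. This gives every function
$$
g(\boldsymbol\xi)=\prod_{t\in I}\xi_t,\qquad I\subseteq\{1,\dots,m\}. \tag{4}
$$
The widths $\lceil4608\log(96m)\rceil$ give $\Gamma=O(m\log(2m))$.

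### 3.3 Imitating an Edge

For $g$ in one of these families, or for $g\equiv0$, define a distribution of $(\boldsymbol\xi,X_A,Z)$ on $\{\pm1\}^{m+2}$ by
$$
P_g(\boldsymbol\xi,a,z)=2^{-m-2}\Big\{1+\frac{\varepsilon az}4+g(\boldsymbol\xi)\Big(\varepsilon a+\frac z4\Big)\Big\}. \tag{5}
$$
If $g$ takes values $\pm1$, then $X_A$ and $Z$ are independent given $\boldsymbol\xi$, with means $\varepsilon g(\boldsymbol\xi)$ and $g(\boldsymbol\xi)/4$. Under $P_0$, the pair $(X_A,Z)$ is independent of $\boldsymbol\xi$ and $\mathbb E(Z\mid X_A)=\varepsilon X_A/4$.

**Proposition 5 (Reduction).** There is an absolute constant $C_0$ such that the following holds for $L\ge C_0\log(1/\varepsilon)$. Fix either family and a wiring with $9\Gamma+1\le K\le p-1$. There are indices $A,B$ and a Markov kernel $\mathsf H$ from $(\boldsymbol\xi,X_A,Z)$ to $(\mathbf X,\mathbf Y)$, not depending on $g$, such that:

(a) $P_0\mathsf H$ is the observed distribution of a model $M_*\in\mathcal M(p,K,L,\varepsilon)$ with uniform instruments and $u_{AB}\ge1$.

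(b) If the wiring is good, then for each $g$ in the family, $P_g\mathsf H$ is the observed distribution of a model $M_g\in\mathcal M(p,K,L,\varepsilon)$. In this model $\pi(\mathbf x)=2^{-q}\{1+\varepsilon x_Ag(\boldsymbol\xi)\}$ and $Y_A$ has no children. All coefficients other than $u_{AB}$ equal those of $M_*$.

For fixed rational $\varepsilon$, the kernel can be sampled in time polynomial in $p$.

Thus the whole network is no more informative about the edge than the experiment (5).

## 4 Theory

Throughout, $C_0$ is the constant of Proposition 5, and $c_0,K_0$ are positive absolute constants.

**Theorem 1 (Sample size for one relationship).** Let $0<\varepsilon\le1/4$, $L\ge C_0\log(1/\varepsilon)$ and $K_0\le K\le p-1$. The class $\mathcal M(p,K,L,\varepsilon)$ contains a model $M_*$ and a finite family $\{M_g\}$ with the following properties.

1. All these models share every coefficient except $u_{AB}$.
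2. In $M_*$, the instruments are independent and $Y_A\to Y_B$.
3. In each $M_g$, $Y_A$ is not an ancestor of $Y_B$, and dependence among instruments is confined to a fixed set of at most $2\log_2K+1$ of them.
4. If $n\le c_0K$, every test satisfies
$$
\mathbb P_{M_*}\{\text{declare }A\notin\mathrm{an}(B)\}+\max_g\mathbb P_{M_g}\{\text{declare }A\in\mathrm{an}(B)\}\ge\frac45 .
$$

The test may know a causal order, the valid instruments, and all the other coefficients. Without confounders, the question would reduce to a logistic regression of $Y_B$ on three regressors. Since the disputed relationship is an edge, the bound applies to parent-child recovery as well.

To assess sharpness, let $n^*$ be the smallest $n$ for which some estimator has $\mathbb P(\widehat{\mathcal S}\ne\mathcal S)\le1/10$ throughout $\mathcal M(p,K,L,\varepsilon)$. Define $n^*_{\rm law}$ in the same way for estimators that are given $\pi$. Define $n^*_{\rm list}$ for estimators that are instead given, for each equation, a list of at most twelve regressors containing the true ones. The lists must form an acyclic graph in which each $Y_j$ has at most $K$ primary ancestors. In both cases we take the worst case over the side information.

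**Theorem 2 (Minimax sample sizes).** Under Assumption 1, with implied constants depending only on $L$:

(a) $n^*_{\rm law}\asymp\log p$. The upper bound is attained in polynomial time, given the conditional probabilities $\pi(x_k\mid\mathbf x_{-k})$.

(b) If $L\ge C_0\log(1/\varepsilon)$, then
$$
n^*_{\rm list}\asymp K+\log p,\qquad K+\log p\ \lesssim\ n^*\ \lesssim\ K\log p .
$$

(c) If $L\le\frac1{26}\log\{1/(16\varepsilon)\}$, then $n^*\asymp\log p$.

In the regime of (b) with $K=p-1$, knowing the ancillary distribution $\pi$ reduces the sample size from at least linear in $p$ to logarithmic. Part (a) is in the spirit of model-X inference (Candès et al., 2018). Parts (b) and (c) together place the change of behavior at $L$ of order $\log(1/\varepsilon)$.

The estimator used for (b) searches an exponentially large class. The next result addresses whether this can be avoided. A statistical query algorithm (Kearns, 1998) adaptively submits functions $\psi(\mathbf X,\mathbf Y)\in[-1,1]$ and receives their expectations up to an adversarial error of at most $\tau$. The *noisy parity problem* is to distinguish two sources of independent pairs $(\boldsymbol\xi,\lambda)$, with $\boldsymbol\xi$ uniform on $\{\pm1\}^m$. In the first, $\lambda$ is an independent fair sign. In the second, $\lambda$ is a fixed unknown parity (4), flipped with probability $1/8$.

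**Theorem 3 (Computation).** Fix $0<\varepsilon\le1/4$ and $L\ge C_0\log(1/\varepsilon)$. Consider algorithms that decide whether $A\in\mathrm{an}(B)$ for a given pair, with error probability at most $1/10$ throughout $\mathcal M(p,K,L,\varepsilon)$.

(a) If $K_0\le K\le p-1$, any such statistical query algorithm needs at least $\frac45\tau^22^{\lfloor c_0K/\log K\rfloor}$ queries in the worst case.

(b) If such an algorithm exists for $K=p-1$ with time and sample size polynomial in $p$, then the noisy parity problem can be solved in randomized polynomial time with advantage at least $1/2$.

Noisy parity is widely conjectured to have no polynomial-time algorithm; the method of Blum, Kalai and Wasserman (2003) takes time $2^{O(m/\log m)}$. Under this conjecture, no efficiently computable replacement for the fidelity model is valid throughout the class.

## 5 Discussion

For confounded logistic models, sparsity, valid instruments, and a well-conditioned design do not by themselves permit ancestral discovery from logarithmically many observations. This does not contradict Theorem 1 of WSP as a conditional statement, since we do not claim that our examples satisfy its assumptions on the fidelity model. It shows that those assumptions cannot be replaced by Assumption 1, whatever method is used. Knowing the distribution of the instruments is one sufficient replacement.

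The results have three limitations. First, the confounders in our examples are discrete, and we do not know whether the bounds persist under the joint normality that WSP assume in their second stage. Second, the instruments $\boldsymbol\xi$ enter many equations. WSP permit this, but the case in which all instruments are valid remains open. Third, a factor of at most $\log p$ separates the bounds on $n^*$. The constants are also large, so the theorems limit uniform guarantees and do not predict performance on typical data.

## Appendix A. Illustrative Examples

### A.1 Fidelity Model

Take three primary variables with their own instruments, and the single edge $Y_1\to Y_2$. Set all nonzero coefficients to one, $\mathbf h=(0,1,0)$, and $\pi(\mathbf x)=(1+\varepsilon x_1x_2x_3)/8$. The instruments are pairwise independent. The function $m_2$ depends only on $(x_1,x_2)$, and its coefficient on $x_1x_2$ is
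$$
\gamma=\tfrac14\tanh(\tfrac12)\{\tanh(\tfrac32)-3\tanh(\tfrac12)\}\ne0 .
$$
The population coefficient $\mathbf v$ of the fidelity model for $Y_2$ solves $\mathbb E[\mathbf X\{m_2(\mathbf X)-\tanh(\mathbf v^\top\mathbf X/2)\}]=0$. If $v_3=0$, the fitted function is odd in $(x_1,x_2)$, and the third equation reads $\varepsilon\gamma=0$. Hence $v_3\ne0$, although $Y_3$ is isolated. So the support preservation in Proposition 2 of WSP, read as a statement about population coefficients, needs a condition on the design.

### A.2 Local Faithfulness

WSP require $\operatorname{Cov}(Y_j,X_l\mid\mathbf X_{-l})\ne0$ whenever $X_l$ enters the equation of a parent $Y_k$ of $Y_j$. This covariance is a positive multiple of $\Delta_{lj}$.

For a nonrandom confounder $\mathbf h$, $\Delta_{lj}(\mathbf x)$ is real analytic in $\mathbf h$. It is not identically zero. To see this when $w_{lj}\neq0$, send all $h_i$ with $i\ne j$ to infinity. When $w_{lj}=0$, do so for all $i\notin\{j,k\}$. In each case the limit is nonzero.

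Some $\mathbf h^*\in[-L,L]^p$ therefore makes all these finitely many quantities nonzero. They are linear in the distribution of $\mathbf h$. Mixing that distribution with a point mass at $\mathbf h^*$ thus gives a faithful model for all but finitely many mixing weights. Every model in our class is consequently a total variation limit of faithful models in the class with the same $(\mathbf U,\mathbf W,\pi)$. For each fixed $n$, worst-case error probabilities are unchanged.

## Appendix B. Technical Proofs

### B.1 Proof of Proposition 1

Given $\mathbf h$ and the errors, changing $x_k$ can alter only $Y_k$ and its descendants. This proves the first statement.

For the second, condition on $\mathbf h$ and on all errors except $e_k,e_j$. No parent of $Y_j$ other than $Y_k$ descends from $Y_k$. Hence the arguments of $\sigma$ in the two equations are $t_k+w_{kk}x_k$ and $t_j+u_{kj}Y_k$, where $t_k,t_j$ are fixed and free of $x_k$. It follows that
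$$
\Delta_{kj}(\mathbf x)=\mathbb E\big[\{\sigma(t_k+w_{kk})-\sigma(t_k-w_{kk})\}\{\sigma(t_j+u_{kj})-\sigma(t_j-u_{kj})\}\big].
$$
All arguments lie in $[-13L,13L]$, where $\sigma'\ge e^{-13L}/4$. Each factor has the sign of its coefficient and magnitude at least $e^{-13L}/2$. ∎

### B.2 Proof of Proposition 2

We first reduce logistic equations to random threshold rules. Consider an equation with $s$ binary regressors and coefficients $\Lambda$ times the weights $\pm1,\pm2,\dots,\pm2^{s-1}$. Number its $2^s$ configurations in decreasing order of the weighted sum, so that configuration $i$ has sum $2^s+1-2i$. The *cut* $c\in\{0,\dots,2^s\}$ is the rule that returns $+1$ exactly on the first $c$ configurations. Given its confounder and its error, the equation acts as a cut.

**Lemma 1.** Consider $k$ such equations and a strictly positive mass function $\mu$ on their vectors of cuts. If $e^\Lambda\ge8k/\min\mu$, there is a joint distribution of confounders under which the cuts have distribution exactly $\mu$. An equation with $s$ regressors has $|h|\le2^s\Lambda$.

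*Proof.* Associate with the cut $c$ the confounder value $\Lambda(2c-2^s)$. The argument of $\sigma$ at configuration $i$ is then $\Lambda\{1+2(c-i)\}$. The realized cut is therefore $c$ whenever the error has magnitude below $\Lambda$.

Let $\mathbf B$ be the stochastic matrix from intended to realized vectors of cuts. In the maximum absolute row sum norm, $\|\mathbf B-\mathbf I\|\le4ke^{-\Lambda}\le1/2$. The Neumann series gives $\|\mu\mathbf B^{-1}-\mu\|_1\le8ke^{-\Lambda}\le\min\mu$. So $\mu\mathbf B^{-1}$ is nonnegative, and it sums to one because $\mathbf B\mathbf 1=\mathbf 1$. Draw the intended cuts from it. ∎

The proof of the proposition has four steps. The idea is to give the cuts geometrically decaying tails. An unusual observed pattern then almost always arises from a cut displaced just far enough to produce it. Such a cut identifies the input at which the pattern appears, so the decoder can prepare the answer for that input in advance.

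**Step 1: The block.** Let $\mathcal Z=\{\pm1\}^d$. For each $\mathbf v\in\mathcal Z$, introduce a variable $N_{\mathbf v}$ with weight $1$ on its own instrument and weight $2^iv_i$ on $z_i$, $i=1,\dots,d$. Its first two configurations are exactly those with $\mathbf z=\mathbf v$.

The output $F$ has weight $1$ on its own instrument, weight $2^i$ on $z_i$, and weights $2^{d+1},2^{d+2},\dots$ on the $N_{\mathbf v}$. It has $1+d+2^d\le12$ regressors. The configurations in which every $N_{\mathbf v}=-1$ come last. Hence some cut $\bar c$ computes $F=\max_{\mathbf v}N_{\mathbf v}$.

Fix a small rational $\eta\in(0,1/4)$. Draw the following variables independently:

- a fair sign $r$;
- signs $\phi_{\mathbf v}$ with $\mathbb P(\phi_{\mathbf v}=-1)=\eta$;
- displacements $G_{\mathbf v}\in\{0,1,\dots,2^{d+1}\}\setminus\{2\}$, with $\mathbb P(G_{\mathbf v}=i)=\eta^i$ for $i\ne0$;
- a displacement $G_F$, ranging over the integers $i$ for which $\bar c+i$ is a cut, with $\mathbb P(G_F=i)=\eta^{|i|}$ for $i\ne0$.

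Given a table $T$, put $t_{\mathbf v}=r\phi_{\mathbf v}T(\mathbf v)$. Give $N_{\mathbf v}$ the cut $G_{\mathbf v}$ if $G_{\mathbf v}\ne0$, and the cut $1+t_{\mathbf v}\in\{0,2\}$ otherwise. Give $F$ the cut $\bar c+G_F$. Every vector of cuts has positive probability.

The *view* $\mathcal V_{\mathbf z}$ is the collection of these rules, restricted to the configurations whose external input is $\mathbf z$. At input $\mathbf z$, the vector $\mathbf O$ is a function of $\mathcal V_{\mathbf z}$ and $\mathbf x'$.

For $\mathbf v\ne\mathbf z$, the cuts $0$ and $2$ of $N_{\mathbf v}$ have the same restriction. So $\mathcal V_{\mathbf z}$ is a function of the displacements and the independent fair sign $t_{\mathbf z}$. Its distribution does not depend on $T$. Let $Q_d$ be the resulting kernel for $\mathbf O$; its entries are rational.

**Step 2: Irregular views identify the input.** Call a restriction of one equation *regular* if it can occur when that equation has displacement zero. Call a view regular if all its restrictions are. At each $\mathbf z$ there are two regular views. They produce $F=+1$ and $F=-1$, respectively, for every $\mathbf x'$.

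For a displaced equation, define its *critical configuration* as follows. For $N_{\mathbf v}$, it is configuration number $G_{\mathbf v}$. For $F$, it is number $\bar c+G_F$ if $G_F>0$, and number $\bar c+G_F+1$ if $G_F<0$. Let $J\in\mathcal Z$ be the external input in the critical configuration of the first displaced equation. Set $J=\varnothing$ if no equation is displaced.

We claim that, for every possible view $V$ at $\mathbf z$,
$$
\begin{aligned}
\mathbb P(J=\varnothing,\ \phi_{\mathbf z}=1\mid\mathcal V_{\mathbf z}=V)&=1-O(\eta)&&\text{if $V$ is regular},\\
\mathbb P(J=\mathbf z\mid\mathcal V_{\mathbf z}=V)&=1-O(\eta)&&\text{otherwise},
\end{aligned} \tag{6}
$$
with absolute implied constants.

The restrictions of the different equations are functions of the independent variables $G_{\mathbf v}$ for $\mathbf v\ne\mathbf z$, $(G_{\mathbf z},t_{\mathbf z})$, and $G_F$. Conditioning on the view therefore acts on each equation separately. Also, $\phi_{\mathbf z}$ is independent of all these variables, because $r$ is fair.

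A given regular restriction occurs together with displacement zero with probability at least $1/2-O(\eta)$. A nonzero displacement has probability $O(\eta)$. Given that restriction, the equation is thus undisplaced with probability $1-O(\eta)$.

For $N_{\mathbf z}$, the only irregular restriction comes from the cut $1$, whose critical configuration has input $\mathbf z$. For any other equation, the cuts producing a given irregular restriction form an interval on one side of the undisplaced cuts. Their probabilities fall by a factor $\eta$ at each step outward, so the innermost one has conditional probability at least $1-\eta$. Moving this cut one step inward changes the rule only at its critical configuration, and it changes the restriction. That configuration therefore has input $\mathbf z$.

A union bound over at most nine equations proves (6).

**Step 3: Exact decoding.** Let $\mathcal T$ be the finite set of triples $(\mathbf z,V,y)$ such that $V$ is a possible view at $\mathbf z$ and produces $F=y$ for some $\mathbf x'$. Triples with regular $V$ correspond bijectively to pairs $(\mathbf z,y)$.

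A *scheme* is a joint distribution of the cuts and a random map $\tilde\rho:\{\pm1\}\to[-1,1]$. We require that the cuts have full support and that each $\mathcal V_{\mathbf z}$ have the distribution of Step 1. The *profile* of a scheme is the array
$$
\big(\mathbb E\{\tilde\rho(y)\mid\mathcal V_{\mathbf z}=V\}\big)_{(\mathbf z,V,y)\in\mathcal T}.
$$
The distributions of the views are fixed, so mixing schemes mixes their profiles with the same weights. The set $\mathcal P$ of profiles is therefore convex.

Take a table $T$, a map $\alpha:\{\pm1\}\to\{0,1\}$, and an array $f\in[-1,1]^{\mathcal T}$, extended by zero outside $\mathcal T$. Use the cuts of Step 1 and set
$$
\tilde\rho(y)=\begin{cases}\alpha(y)\,ry,&J=\varnothing,\\ f(J,\mathcal V_J,y),&J\ne\varnothing.\end{cases}
$$
If $J=\varnothing$ and $\phi_{\mathbf z}=1$, the output at $\mathbf z$ is $rT(\mathbf z)$. By (6), the profile is within $\delta_0=O(\eta)$ of $\alpha(y)T(\mathbf z)$ on regular triples, and within $\delta_0$ of $f$ on the others. This has two consequences in the supremum norm.

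(i) The array $f_T(\mathbf z,V,y)=T(\mathbf z)$ is within $\delta_0$ of some $\tilde f_T\in\mathcal P$. Take $\alpha\equiv1$ and $f=f_T$.

(ii) For every $f'\in\{\pm1\}^{\mathcal T}$, the array $f'/2$ is within $\delta_0$ of a profile. For $y'=\pm1$, let $\alpha$ be the indicator of $y'$, let $T(\mathbf z)$ be the value of $f'$ at the regular triple $(\mathbf z,y')$, and let $f=f'/2$. Mix these two schemes equally.

Choose $\eta$ so small that $\delta_0\le(1-\sqrt\kappa)/4$. By (ii), every linear functional $\mathbf a$ is at least $(1/2-\delta_0)\|\mathbf a\|_1\ge\|\mathbf a\|_1/4$ at one of finitely many fixed profiles. By the separating hyperplane theorem, their convex hull contains $[-1/4,1/4]^{\mathcal T}$, and so does $\mathcal P$. Hence
$$
\sqrt\kappa\,f_T=\sqrt\kappa\,\tilde f_T+(1-\sqrt\kappa)\,\frac{\sqrt\kappa\,(f_T-\tilde f_T)}{1-\sqrt\kappa}\in\mathcal P .
$$

**Step 4: Return to logistic equations.** Take a scheme with profile $\sqrt\kappa f_T$. Given the cuts and $\tilde\rho$, draw independent signs $\rho(+1),\rho(-1)$ with means $\sqrt\kappa\tilde\rho(+1),\sqrt\kappa\tilde\rho(-1)$. Then $\mathbb E\{\rho(y)\mid\mathcal V_{\mathbf z}=V\}=\kappa T(\mathbf z)$ on $\mathcal T$. Summing over the views that produce $\mathbf o$ at $\mathbf x'$ gives (2).

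Since $\sqrt\kappa<1$, the cuts have full support given each of the four values of $\rho$. Apply Lemma 1 to each of these conditional distributions. There are finitely many triples $(d,T,\rho)$, so one absolute constant $\Lambda\ge1$ serves for all. The joint distribution of $\rho$ and the cuts is reproduced exactly, and $L_0=2^{12}\Lambda$ bounds the coefficients and confounders. ∎

### B.3 Proof of Proposition 3

Process the gates in topological order. If gate $i$ has function $f_i$, let $T_i(\mathbf z)$ be $f_i$ applied to the decoded coordinates of $\mathbf z$. A coordinate supplied by an earlier block is decoded with that block's decoder. An instrument is left unchanged. Given all earlier draws, draw the confounders and decoder of block $i$ from the distribution that Proposition 2 assigns to $T_i$. None of these draws involves $\mathbf X$ or the logistic errors.

Write $D_i=\rho_i(F_i)$. Condition on $\mathbf X$ and on the confounders, decoders and errors of all earlier blocks. Then $\mathbf z_i$ and $T_i$ are fixed, and $T_i(\mathbf z_i)$ is $f_i$ evaluated at the relevant entries of $(\boldsymbol\xi,D_1,\dots,D_{i-1})$. By (2), the conditional distribution of $(\mathbf O_i,D_i)$ depends only on $\mathbf X$ and the earlier pairs $(\mathbf O_j,D_j)$. The joint mass function given $\mathbf X$ is therefore
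$$
\prod_iQ_{d_i}(\mathbf o_i\mid\mathbf z_i,\mathbf x_i')\ \cdot\ \prod_i\frac{1+\kappa\delta_if_i(\boldsymbol\xi,\delta_1,\dots,\delta_{i-1})}2 .
$$
The first product involves no decoded value. The second involves no block variable and is the distribution of the noisy circuit. ∎

### B.4 Proof of Proposition 4

Each vertex receives a bundle of wires. The bundle of the sink is a single hard-wired constant $+1$. A vertex $v\in V_t$, $t\ge1$, has two layers of $\omega_t$ gates.

A gate in the first layer is assigned a uniformly random position in a bundle of level $t-1$. It reads $\xi_t$ and the wire at that position in each child's bundle. It returns $\theta_{v,\xi_t}$ times the wire from the child $v_{\xi_t}$.

A gate in the second layer returns the majority of three first-layer gates, chosen uniformly with replacement. These gates form the bundle of $v$. The output of the circuit is a uniformly chosen wire of the root's bundle. All choices are independent, except that the vertices of a level share the same choices.

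Multiply the value of each gate at $v$ by $g_v(\boldsymbol\xi)$ to obtain its error sign. Majority is an odd function. Hence the error signs at $v$ arise from those of the selected child through a recursion that involves only the wiring and fresh flips. By induction, for a fixed wiring their distribution depends only on the level. It does not depend on $v$, $\boldsymbol\xi$ or the signs. The output therefore has mean $\kappa_*g(\boldsymbol\xi)$, with $\kappa_*$ determined by the wiring.

Now average over the wiring and follow the path selected by $\boldsymbol\xi$. Given the previous layers, the gates in a layer err independently. Suppose that a fraction at most $4/96$ of the child's bundle is wrong.

- Each first-layer gate errs with probability at most $5/96$. By Hoeffding's inequality, the wrong fraction exceeds $1/12$ with probability at most $e^{-2\omega_t/96^2}=e^{-\omega_t/4608}$.
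- If it does not, each majority gate errs with probability at most $3(1/12)^2+1/96=3/96$. The wrong fraction in the new bundle then exceeds $4/96$ with probability at most $e^{-\omega_t/4608}$.

The output thus errs with average probability at most $4/96+1/48=1/16$. By Markov's inequality, its error probability is at most $1/4$ with probability at least $3/4$ over the wiring. ∎

### B.5 Proof of Proposition 5

Build the blocks of Proposition 3 for the given wiring, and let $F$ be the output variable of the block of the output gate. Add two variables $Y_A,Y_B$. Make every remaining variable isolated, with $w_{jj}=1$ and $h_j=0$. At most $9\Gamma+2\le K+1$ variables are not isolated, and $m\le\Gamma\le p$.

**Step 1: The kernel.** Given $(\boldsymbol\xi,X_A,Z)$, draw the other instruments uniformly, the block variables from $\prod_iQ_{d_i}$, and the isolated variables from their equations. Draw a fair sign $\zeta$. Finally, draw $Y_A$ and $Y_B$ independently, with respective means
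$$
\frac{X_A+\zeta}3\qquad\text{and}\qquad \varphi+\frac{\varepsilon\zeta}4+\frac Z8,\qquad\text{where }\varphi=\frac F2+\frac{X_B}4 . \tag{7}
$$
This defines $\mathsf H$. It consists of $O(p)$ draws from a fixed finite collection of distributions on finite sets. For rational $\varepsilon$, these can be generated from random bits in polynomial time, up to an exponentially small rounding error.

**Step 2: The models $M_g$.** Use Proposition 3 with the gate functions for $g$, and let $\rho$ be the decoder of $F$. Draw an independent sign $\zeta'$ with mean $1/(4\kappa_*)$, and put $Z=\zeta'\rho(F)$. By Propositions 3 and 4, $Z$ has mean $g(\boldsymbol\xi)/4$ given $\mathbf X$ and all block variables. With the stated $\pi$, the triple $(\boldsymbol\xi,X_A,Z)$ therefore has distribution $P_g$. Given this triple, the other instruments and the block variables are distributed as in Step 1.

It remains to realize (7) by logistic equations. Condition on $(\zeta,\zeta',\rho)$. The second mean in (7) is then a function of $(F,X_B)$. It differs from $\varphi\in\{\pm1/4,\pm3/4\}$ by at most $3/16$. So it lies in $(-1,1)$ and increases strictly with $2F+X_B$. It is thus the mean response of a random cut, whose probabilities are the successive gaps between $0$, the four success probabilities, and $1$. These gaps are at least $1/32$. The same reasoning applies to $Y_A$ as a function of $X_A$.

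Lemma 1 supplies $h_A$ and $h_B$. Given $(\zeta,\zeta',\rho)$, we draw them independently of each other and of everything else. Use scale $\Lambda$ for $Y_A$ and scale $2\Lambda$ for $Y_B$, so that $(F,X_B)$ has coefficients $(4\Lambda,2\Lambda)$. The confounders are independent of $\mathbf X$, and $Y_A$ has no children.

**Step 3: The model $M_*$.** Under $P_0\mathsf H$, the instruments are uniform, and $Z$ has mean $\varepsilon X_A/4$ given the instruments and block variables. Conditionally on these, for $y=\pm1$, we have $\mathbb P(Y_A=y)=(1+yX_A/3)/2$ and
$$
\begin{aligned}
\mathbb E\{Y_B\mathbf 1(Y_A=y)\}&=\frac12\Big\{\varphi\Big(1+\frac{yX_A}3\Big)+\frac{\varepsilon y}{12}+\frac\varepsilon{32}\Big(X_A+\frac y3\Big)\Big\}\\
&=\frac12\Big(1+\frac{yX_A}3\Big)\Big(\varphi+\frac{3\varepsilon}{32}y\Big).
\end{aligned}
$$
Thus $Y_A$ has mean $X_A/3$, and $Y_B$ given $Y_A$ has mean $\varphi+3\varepsilon Y_A/32$.

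The latter increases strictly with $4F+2X_B+Y_A$, and all its cut probabilities are at least $3\varepsilon/32$. Lemma 1 realizes both equations with independent confounders, and with coefficients $(4\Lambda,2\Lambda,\Lambda)$ on $(F,X_B,Y_A)$. For the blocks, use any fixed choice of signs.

All applications of Lemma 1 in Steps 2 and 3 are valid for $\Lambda=\log(256/\varepsilon)$. All coefficients and confounders are then bounded by $\max(L_0,8\Lambda)$, which is at most $C_0\log(1/\varepsilon)$ for an absolute constant $C_0$. We enlarge $C_0$ so that this bound also covers the construction with any parameter in $[\varepsilon/2,\varepsilon]$. ∎

### B.6 Proof of Theorem 1

Use the family (3) with a good wiring. Take the largest $\ell$ with $9\Gamma+1\le K$, and put $n_0=2^\ell$. For $K\ge K_0$ and suitable absolute constants, $2c_0K\le n_0\le K$. Proposition 5 gives properties 1–3.

For property 4, draw all entries of $\theta_1,\theta_2$ as independent fair signs, and let $\bar P=\mathbb E_gP_g^{\otimes n}$. By (5),
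$$
\frac{dP_g}{dP_0}=1+g(\boldsymbol\xi)R,\qquad R=\frac{\varepsilon X_A+Z/4}{1+\varepsilon X_AZ/4}. \tag{8}
$$
Under $P_0$, the variable $R$ is independent of $\boldsymbol\xi$, has mean zero, and satisfies $|R|\le1$. Put $\bar r=\mathbb E_0R^2$.

For independent draws $g,g'$, the average of $gg'$ over $\boldsymbol\xi$ equals $S_1S_2$, where $S_1,S_2$ are independent averages of $n_0$ fair signs. They satisfy $\mathbb Ee^{tS_i}\le e^{t^2/(2n_0)}$. Integrating this bound over a normal $t$ gives $\mathbb Ee^{uS_i^2}\le(1-2u/n_0)^{-1/2}$ for $0\le u<n_0/2$. Hence, for $n\le n_0/2$,
$$
1+\chi^2(\bar P,P_0^{\otimes n})=\mathbb E(1+\bar rS_1S_2)^n\le\mathbb Ee^{n\bar rS_1S_2}\le\mathbb Ee^{n^2S_1^2/(2n_0)}\le\Big(1-\frac{n^2}{n_0^2}\Big)^{-1/2}\le\frac2{\sqrt3}.
$$
The total variation distance is therefore at most $\frac12(2/\sqrt3-1)^{1/2}<1/5$. Applying $\mathsf H$ to each observation cannot increase it. So the error probability under $M_*$ plus the average error probability under $M_g$ is at least $4/5$. ∎

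### B.7 Proof of Theorem 2

**Step 1: Lower bounds.** Take uniform instruments, $\mathbf h=0$ and $w_{jj}=1$. Form $\lfloor p/2\rfloor$ disjoint pairs of variables. Independently for each pair, let the edge coefficient be $0$ or $1$ with equal probability. All these models share the same $\pi$ and admit the same candidate lists.

The Kullback–Leibler divergence between the two distributions of a pair is at most an absolute constant $C$. We use the inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6). It shows that the Bayes error for one pair is at least $e^{-Cn}/4$. The pairs are independent, so all are recovered with probability at most $\exp(-\lfloor p/2\rfloor e^{-Cn}/4)$. For this to reach $9/10$ we need $Cn\ge\log(2\lfloor p/2\rfloor)\ge\frac12\log p$.

All three sample sizes are thus at least of order $\log p$. In part (b), Theorem 1 adds the lower bound $c_0K$ when $K\ge K_0$. For $n^*_{\rm list}$, use the regressors of $M_*$ as the lists. When $K<K_0$, the logarithmic bound already suffices.

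**Step 2: A common final step.** Suppose that, for every $k\ne j$, some weighted average of $\Delta_{kj}$ is estimated with error less than $b/2$. Retain the pairs whose estimates exceed $b/2$ in magnitude, and take the transitive closure. By Proposition 1, the result is $\mathcal S$.

**Step 3: Parts (a) and (c).** We have
$$
\mathbb E\frac{X_kY_j}{2\pi(X_k\mid\mathbf X_{-k})}=\mathbb E\Delta_{kj}(\mathbf X),
$$
and the variable on the left is bounded by $1/(1-\varepsilon)\le4/3$. By Hoeffding's inequality and a union bound, $O(b^{-2}\log p)$ observations suffice. This proves (a).

Let $\bar\Delta_{kj}=2^{-q}\sum_{\mathbf x}x_km_j(\mathbf x)$ be the uniform average of $\Delta_{kj}$. Under the condition of (c), $|\mathbb EX_kY_j-\bar\Delta_{kj}|\le\varepsilon\le b/4$. The sample means of $X_kY_j$ therefore suffice, with the same order of sample size.

**Step 4: Part (b).** Given $\mathbf h$ and the errors, $Y_j$ is a Boolean function of $\mathbf X$ computed by at most $K+1$ gates, each with at most twelve inputs. Let $\mathcal F_j$ be the set of all such functions. Since $\mathbf h$ and the errors are independent of $\mathbf X$, $m_j$ lies in the convex hull of $\mathcal F_j$.

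Each gate has at most $(3p)^{12}$ input lists and a bounded number of truth tables, so $\log|\mathcal F_j|=O(K\log p)$. If candidate lists are given, restrict $\mathcal F_j$ to their wiring. Then $\log|\mathcal F_j|=O(K)$.

Let $\widehat m_j$ minimize the empirical squared error for $Y_j$ over the convex hull. With probability at least $9/10$, all sample means of $Y_jf(\mathbf X)$ and $f(\mathbf X)f'(\mathbf X)$, for $j\le p$ and $f,f'\in\mathcal F_j$, are within
$$
t=C\Big\{\frac{\max_j\log|\mathcal F_j|+\log p}n\Big\}^{1/2}
$$
of their expectations. On this event, the empirical and population squared errors differ by at most $3t$ throughout the convex hull. Hence $\|\widehat m_j-m_j\|_{L^2(\pi)}^2\le6t$.

By Assumption 1(D), the squared norm under the uniform distribution is at most $8t$. By the Cauchy–Schwarz inequality, $2^{-q}\sum_{\mathbf x}x_k\widehat m_j(\mathbf x)$ is within $\sqrt{8t}$ of $\bar\Delta_{kj}$. This is below $b/2$ once $n$ exceeds a constant times $b^{-4}(\max_j\log|\mathcal F_j|+\log p)$. ∎

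### B.8 Proof of Theorem 3

We use the parities (4). Replacing $\varepsilon$ by a rational number in $[\varepsilon/2,\varepsilon]$ only shrinks the class and is covered by the choice of $C_0$.

(a) Take $m=\lfloor c_0K/\log K\rfloor$, with $c_0$ small enough that $9\Gamma+1\le K$, and fix a good wiring. For a query $\psi$, equation (8) gives
$$
\mathbb E_{M_g}\psi-\mathbb E_{M_*}\psi=2^{-m}\sum_{\boldsymbol\xi}g(\boldsymbol\xi)\tilde\psi(\boldsymbol\xi),\qquad\tilde\psi(\boldsymbol\xi)=\mathbb E_0\{R\cdot\mathsf H\psi\mid\boldsymbol\xi\}.
$$
Since $|\tilde\psi|\le1$, Parseval's identity shows that at most $\tau^{-2}$ parities make this difference exceed $\tau$ in magnitude.

Let the oracle answer $\mathbb E_{M_*}\psi$ whenever that answer is permitted. For a uniformly random parity, a run with at most $N$ queries agrees with the run under $M_*$, except with probability at most $N\tau^{-2}2^{-m}$. The probabilities of declaring an ancestor in the two cases must differ by at least $4/5$. Hence $N\ge\frac45\tau^22^m$.

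(b) Given an instance of noisy parity, draw a random wiring and set $p=9\Gamma+2=O(m\log(2m))$. From each pair $(\boldsymbol\xi,\lambda)$, draw $(X_A,Z)=(a,z)$ with probability
$$
\frac14\Big\{1+\frac{\varepsilon az}4+\frac{4\lambda}3\Big(\varepsilon a+\frac z4\Big)\Big\}.
$$
These numbers sum to one, and they are positive because $1/16+2/3<1$. In the two cases of the parity problem, $\mathbb E(\lambda\mid\boldsymbol\xi)$ equals $0$ and $3g(\boldsymbol\xi)/4$. The triple therefore has distribution $P_0$ or $P_g$, respectively.

Apply $\mathsf H$ and run the assumed algorithm. In the first case, the data come from $M_*$ for every wiring, so an ancestor is declared with probability at least $9/10$. In the second case, the data come from $M_g$ whenever the wiring is good, so an ancestor is declared with probability at most $1/10+1/4$. The advantage is at least $0.55$, and it remains above $1/2$ after rounding errors in sampling. ∎

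## References

Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM* 50.

Bogdanov, A., Mossel, E. and Vadhan, S. (2008). The complexity of distinguishing Markov random fields. *APPROX-RANDOM*.

Bresler, G., Koehler, F. and Moitra, A. (2019). Learning restricted Boltzmann machines via influence maximization. *STOC*. arXiv:1805.10262.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B* 80.

Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*.

Chen, L., Li, C., Shen, X. and Pan, W. (2024). Discovery and inference of a causal network with hidden confounding. *Journal of the American Statistical Association* 119.

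Ishai, Y., Kushilevitz, E., Meldgaard, S., Orlandi, C. and Paskin-Cherniavsky, A. (2013). On the power of correlated randomness in secure computation. *TCC*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45.

Li, C., Shen, X. and Pan, W. (2023). Inference for a large directed acyclic graph with unspecified interventions. *Journal of Machine Learning Research* 24.

Makur, A., Mossel, E. and Polyanskiy, Y. (2020). Broadcasting on random directed acyclic graphs. *IEEE Transactions on Information Theory* 66.

Pippenger, N. (1985). On networks of noisy gates. *FOCS*.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

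Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press.

Wang, M., Shen, X. and Pan, W. (2023). Causal discovery with generalized linear models through peeling algorithms. arXiv:2310.16698.

Yao, A. (1986). How to generate and exchange secrets. *FOCS*.

Zou, J., Li, W. and Lin, W. (2025). Semiparametric causal discovery and inference with invalid instruments. arXiv:2504.12085.
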